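# Tracing Shocks in Financial Networks with a Shared but Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one firm in a financial network revises its beliefs, contracts change throughout the network. Can a regulator trace the change to its source? Jalan, Chakrabarti, and Sarkar posed this problem for mean-variance firms that share a covariance matrix and may all trade with each other. They found that the most-changed contract is often the wrong answer, and concluded that the source cannot be reliably identified. We show that it can be, from two snapshots and without knowing the covariance or the risk aversions. If the covariance carries estimation noise, as a Gaussian sample covariance does, a ridge regression returns exactly the source firms with high probability. With $n$ firms, polynomially bounded parameters, and inverse-polynomial measurement error, this holds for any fixed, polynomially conditioned shock to expected returns of rank up to order $n/\log^2 n$. That order is optimal over the class of noisy covariances we allow. For an arbitrary covariance with condition number $\kappa$, comparable risk aversions, and one changed belief, we find $O(\log^2\kappa)$ firms that include a party to that belief. This is also optimal. Finally, with a noisy covariance and equal risk aversions, one probe reveals how to move a single contract with negligible spillover, using taxes and subsidies on its two parties.

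## 1. Introduction

Contracts between firms carry local problems across the financial system (Eisenberg and Noe 2001, Elliott et al. 2014). A regulator who sees many exposures shift at once needs to know which firms started the shift and which only reacted. The regulator may observe every contract. But it rarely knows the beliefs that determine how firms react.

Jalan et al. (2024) made this question precise. In their model, firms with mean-variance utilities negotiate bilateral contracts and reach a stable network. Their *Source Detection Problem* asks the regulator to identify one changed belief from the networks before and after the change. They study the rule that blames the most-changed contracts. In their experiments it fails when the covariance is skewed and noisy, because low-risk combinations of trades dominate the response. They also prove that a leading-term approximation of the rule fails when the bottom eigenvector is random. They conclude that regulators can neither identify causes reliably nor target their interventions.

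This evidence concerns one rule. It leaves three questions open:

1. Can any method find the source without knowing the firms' beliefs?
2. How many simultaneous sources, and how much skew, can it handle?
3. Can the regulator learn to change one contract and leave the others alone?

Counting parameters suggests that the first answer is no. The unknown covariance has as many entries as the observed change. Nevertheless, we give positive answers, with lower bounds that match up to constants. We first discuss related work.

**Inferring beliefs from networks.** Jalan et al. (2024) estimate the covariance from a time series in which all expected returns follow Brownian motions. Jalan and Chakrabarti (2024) identify strategic firms in the same model, using firm features and a known covariance. We use two snapshots, and the covariance is unknown.

**Source localization.** Shah and Zaman (2011) locate the origin of a rumor on a known graph. Ye et al. (2018) recover sparse inputs to an unknown filter on a known graph. Root cause methods can dispense with the graph, but they use a covariance learned in normal periods (Li et al. 2024, Schkoda and Janzing 2025). Poe et al. (2026) recover both a linear system and its sparse inputs, from a trajectory longer than the state dimension. In our problem, neither the propagation operator nor training data is available.

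**Lyapunov equations.** The response of the stable network solves a Lyapunov equation. Van Waarde et al. (2019) and Dettling et al. (2023) recover the coefficient matrix of such an equation when the right-hand side is known. For us, both are unknown. We use the fact that a low-rank right-hand side gives a solution of low numerical rank (Penzl 2000, Beckermann and Townsend 2017).

**Targeted interventions.** Galeotti et al. (2020) design interventions when spillovers are known. Galeotti et al. (2024) allow a noisy signal of the spillover matrix. Our regulator sees only the response to one subsidy.

**Techniques.** Our statistic is one minus a ridge leverage score (Alaoui and Mahoney 2015). Testing candidates against a signal subspace is the idea behind MUSIC (Schmidt 1986). Our noise model follows smoothed analysis (Spielman and Teng 2004). The main estimate is in the style of Wegner (1981), and it integrates by parts along a vector field, as in Hislop and Klopp (2002). The new step is the choice of that field. Moving the covariance in the direction of the response lowers the response in the semidefinite order, at a rate that controls the shock.

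### 1.1. Our Contributions

Our positive results use the setting in which the problem was posed. All firms share a covariance, and all edges are allowed.

**Exact source detection (Section 3):** Suppose the covariance has a slightly smooth distribution, and the shock does not depend on its realization. This covers Gaussian sample covariances and the noisy equi-correlation model of Jalan et al. (2024). Then one matrix inversion finds exactly the source firms, with high probability. For polynomially bounded parameters, the method tolerates inverse-polynomial errors and shocks of rank $cn/\log^2 n$. No method improves this order over all smooth distributions. With equal risk aversions, the same analysis gives a targeted intervention.

**Arbitrary covariances (Section 4):** Suppose one belief changes and risk aversions are comparable. For every covariance with condition number at most $\kappa$, we list $O(\log^2\kappa)$ firms, one of which is a party to the changed belief. The length does not depend on $n$, and its order is optimal when $\log^2\kappa\le n$. We also show that detection is impossible if each firm may have its own unrestricted covariance.

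**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the standard basis vectors. The column space and pseudoinverse of $E$ are $\operatorname{col}E$ and $E^\dagger$. Total variation distance is $d_{TV}$. The letters $c,C$ denote positive absolute constants. For symmetric $A$, let $L_A(Z)=AZ+ZA$. If $A\succ0$, then $L_A^{-1}(Z)=\int_0^\infty e^{-tA}Ze^{-tA}\,dt$, so $L_A^{-1}$ preserves positive definiteness.

## 2. The Model

We recall the model of Jalan et al. (2024). A symmetric matrix $W\in\mathbb R^{n\times n}$ holds the contract sizes, and a skew-symmetric matrix $P$ holds the prices. Column $i$ of $M$ holds the returns that firm $i$ expects. With $w_i=We_i$, firm $i$ has utility
$$w_i^T(M-P)e_i-\gamma_i\,w_i^T\Sigma w_i,$$
where $\Sigma\succ0$ and $\gamma_i>0$. Let $\Gamma=\operatorname{diag}(\gamma_i)$. At a stable point every firm is at its optimum, so $M-P=2\Sigma W\Gamma$. Adding the transpose shows that the stable network is the unique solution of $\Sigma W\Gamma+\Gamma W\Sigma=(M+M^T)/2$.

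### 2.1. Shocks and Their Sources

Suppose $M$ changes by $\Delta M$ and the network changes by $X$. We call $E=(\Delta M+\Delta M^T)/2$ the *shock* and $X$ the *response*. We assume $E\ne0$. Then
$$\Sigma X\Gamma+\Gamma X\Sigma=E.\tag{1}$$
The regulator knows none of $\Sigma$, $\Gamma$, and $E$. Rescaling any of them only rescales $X$, so we normalize the data.

**Definition 1 (Observation).** An *$\epsilon$-observation* is any symmetric $\hat X$ with $\big\|\hat X-X/\|X\|_F\big\|\le\epsilon$.

The error may be adversarial. It can represent rounding, or the effect of a small enough drift in the other beliefs.

**Definition 2 (Sources).** The *sources* of $E$ are $S(E)=\{j: e_j\in\operatorname{col}E\}$. The shock is *$K$-regular* if

- $\|E\|_F\,\|E^\dagger e_j\|\le K$ for all $j\in S(E)$, and
- $\operatorname{dist}(e_j,\operatorname{col}E)\ge1/K$ for all $j\notin S(E)$.

Equivalently, a firm is a source if its column of $E$ is not a linear combination of the other columns. Regularity puts a margin between sources and other firms.

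**Example 1 (Common shocks).** If only $M_{k\ell}$ changes, then $S(E)=\{k,\ell\}$ and $E$ is $2$-regular. This is the Source Detection Problem. By Eq. (1), the network cannot distinguish $M_{k\ell}$ from $M_{\ell k}$, so the unordered pair is the most one can ask for.

If $s$ entries on disjoint pairs of firms change by comparable amounts, all these firms are sources, and $E$ is $O(\sqrt s)$-regular. If firm $k$ alone revises its beliefs, about two or more other firms, then $E$ has rank two and $S(E)=\{k\}$. $\square$

In general, the sources account for every changed belief.

**Proposition 1.** *A firm whose row and column of $M$ are unchanged is not a source. For any fixed set of changed entries and almost all values of the changes, every changed entry $M_{ij}$ has $i\in S(E)$ or $j\in S(E)$.*

All proofs are in Appendix A.

### 2.2. Data-Driven Covariances

A covariance estimated from data is random. We need only a weak consequence of this.

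**Definition 3 (Smooth covariance).** A random $\Sigma\succ0$ is *$(\kappa,K,\beta)$-smooth* if, after multiplication by a fixed positive constant,

1. $I\preceq\Sigma\preceq\kappa I$ with probability at least $1-\beta$, and
2. $d_{TV}(\Sigma,\Sigma+\Delta)\le\beta$ for every fixed symmetric $\Delta$ with $\|\Delta\|_F\le1/K$.

**Proposition 2 (Data-Driven Covariances Are Smooth).** *Let $\Sigma=\Sigma_0+B\mathcal WB^T$, where $\mathcal W$ is a standard $n\times n$ Wishart matrix with $\nu\ge n$ degrees of freedom. Suppose $I\preceq BB^T\preceq RI$ and $0\preceq\Sigma_0\preceq RI$. Then for every $\beta\in(0,1)$, $\Sigma$ is $(\kappa,\kappa,\beta)$-smooth with $\kappa=12Rn^4\nu/\beta^3$.*

Up to scale, the sample covariance of $m>n$ Gaussian samples has this form. Here $\Sigma_0=0$, $\nu=m-1$, and $R$ is the condition number of the population covariance. The noisy equi-correlation model also has this form, with $\nu=n$, at every positive noise level. These are the two covariance models in the source detection experiments of Jalan et al. (2024).

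## 3. Exact Source Detection

### 3.1. The Replication Test

The next example shows where the information about the source lies.

**Example 2 (One low-risk trade).** Let $n\ge4$, $\Gamma=I$, and $\Sigma=\kappa I-(\kappa-1)aa^T$. Here $\kappa>1$, and $a$ is a unit vector with no zero entry. Let $E=e_ke_\ell^T+e_\ell e_k^T$ with $k\ne\ell$, and let $V$ have columns $a$, $e_k-a_ka$, and $e_\ell-a_\ell a$. Then
$$X=V\begin{bmatrix}a_ka_\ell&\frac{a_\ell}{\kappa+1}&\frac{a_k}{\kappa+1}\\[2pt] \frac{a_\ell}{\kappa+1}&0&\frac1{2\kappa}\\[2pt] \frac{a_k}{\kappa+1}&\frac1{2\kappa}&0\end{bmatrix}V^T.$$
For large $\kappa$ we have $X\approx a_ka_\ell\,aa^T$, so the most-changed contract is determined by $a$ and not by $(k,\ell)$. But the middle matrix has determinant $-a_ka_\ell(\kappa-1)^2/(2\kappa(\kappa+1))^2\neq0$. Hence $\operatorname{col}X=\operatorname{span}(a,e_k,e_\ell)$. Firms $k$ and $\ell$ are the only ones whose columns of $X$ are not combinations of the other columns. $\square$

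This suggests looking for firms whose portfolio changes cannot be replicated by those of other firms. A general $X$ has full rank, so we regularize.

> **Algorithm 1 (Replication Test).** Input: $\hat X$ and $\epsilon$.
>
> 1. For each firm $j$, compute $q_j(\hat X)=\epsilon^2\big[(\hat X^2+\epsilon^2I)^{-1}\big]_{jj}$.
> 2. Return $\{j: q_j(\hat X)\le\sqrt\epsilon\}$.

The algorithm takes $O(n^3)$ arithmetic operations. For any symmetric $H$,
$$q_j(H)=\max_{w\ne0}\frac{\epsilon^2w_j^2}{\|Hw\|^2+\epsilon^2\|w\|^2}.\tag{2}$$
Setting $w_j=1$ shows that $\epsilon^2/q_j-\epsilon^2$ is the optimal loss in a ridge regression of column $j$ on the other columns. The algorithm returns the firms with a large loss.

**Theorem 1 (Exact Source Detection).** *Let $\kappa\ge2$, $K\ge\max(n,\kappa)$, and $0<\epsilon\le1/2$. Let $\Sigma$ be $(\kappa,K,\beta)$-smooth. Fix any $\Gamma$ with $\gamma_{\max}/\gamma_{\min}\le\kappa$, and any $K$-regular shock $E$ with*
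$$\operatorname{rank}E\le\frac{c\,n}{\log\kappa\,\log(1/\epsilon)}.\tag{3}$$
*Then, with probability at least $1-2\beta-K^C\epsilon^{1/8}$, Algorithm 1 returns exactly $S(E)$ for every $\epsilon$-observation.*

Taking $\epsilon=K^{-8(C+1)}$ gives failure probability at most $2\beta+1/K$, for ranks up to order $n/(\log\kappa\log K)$. For a single changed belief, $\kappa$ and $K$ may therefore be as large as $e^{c\sqrt n}$. Proposition 2 with $\beta=1/(4n)$ gives the following.

**Corollary 1.** *For every $a\ge1$ there are $a',c'>0$ with the following property. In the model of Proposition 2, suppose $R$, $\nu$, and $\gamma_{\max}/\gamma_{\min}$ are at most $n^a$. Fix an $n^a$-regular shock of rank at most $c'n/\log^2n$. Then, with probability at least $1-1/n$, Algorithm 1 with $\epsilon=n^{-a'}$ returns exactly its sources from every $\epsilon$-observation.*

The proof of Theorem 1 studies the vectors that $X$ nearly annihilates. Such vectors exist because $X$ has low numerical rank. Small rotations of $\Sigma$ show that they put noticeable weight on every non-source.

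The main difficulty is to show that they put almost no weight on any source. This is false for some covariances, because the positive and negative parts of $E$ can cancel. We show that such cancellation is unstable. Moving $\Sigma$ in the direction of $X$ pushes the offending eigenvalues of $X$ through zero at a definite speed, so they are rarely near zero.

### 3.2. The Number of Detectable Sources

The rank condition cannot be relaxed by more than a constant factor, even with exact observations.

**Theorem 2 (The Rank Bound Is Optimal).** *Let $n$ be even, $\kappa\ge C$, $K\ge(n\kappa)^C$, and $\Gamma=I$. There are two $(\kappa,K,1/n)$-smooth covariances and two corresponding $K$-regular shocks such that:*

1. *The shocks have disjoint nonempty source sets, and rank at most $\lceil Cn/(\log\kappa\log K)\rceil$.*
2. *The two responses have the same distribution.*

*Hence every method fails with probability at least $1/2$ in one of the two settings.*

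Seeing the initial network does not help, since we may take $M=0$ in both settings. When $\kappa$ and $K$ are suitable powers of $n$, Theorems 1 and 2 place the limit at $\Theta(n/\log^2n)$.

### 3.3. Targeted Interventions

A regulator can change an entry of $M$ by a tax or subsidy. With a single entry, it has no control over the spillovers. We allow it to act on all contracts of the two firms involved. The right amounts depend on the unknown $\Sigma$, but one probe reveals them.

Let $\Gamma=I$, $k\ne\ell$, and $U=e_ke_\ell^T+e_\ell e_k^T$. The regulator temporarily changes $M_{k\ell}$ by a known amount, which creates a known shock $E$. It measures a symmetric $\tilde X$ with $\|\tilde X-X\|_F\le\epsilon\|X\|_F$, and computes
$$\hat\Sigma=\arg\min_{Z=Z^T}\ \|\tilde XZ+Z\tilde X-E\|_F^2+\epsilon^2\|\tilde X\|_F^2\|Z\|_F^2.\tag{4}$$

**Theorem 3 (Targeting after One Probe).** *Let $\Gamma=I$, and let $\Sigma,\kappa,K,\epsilon$ be as in Theorem 1; condition (3) is not needed. With probability at least $1-2\beta-K^C\sqrt\epsilon$, the following holds for all $\tau\in\mathbb R$. The intervention $\Delta M=2\tau\hat\Sigma U$ changes only the expected returns of firms $k$ and $\ell$, and its response $X'$ satisfies*
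$$\|X'-\tau U\|_F\le|\tau|\,\epsilon^{1/4}.$$

Thus $W_{k\ell}$ moves by almost exactly $\tau$, and the rest of the network is almost unchanged.

## 4. Source Detection for Arbitrary Covariances

### 4.1. An Optimal Shortlist

We now drop the smoothness assumption. Exact detection can then be impossible. But the ambiguity grows only polylogarithmically with the skew.

**Theorem 4 (Optimal Shortlist).** *Suppose $\Sigma$ has condition number at most $\kappa$, where $\kappa\ge2$. Suppose $\gamma_{\max}/\gamma_{\min}\le\omega$ and only $M_{k\ell}$ changes. Let $\hat X$ be an $\epsilon$-observation with $\epsilon=1/(12\kappa\omega^2)$. Let $\Pi$ project onto the eigenvectors of $\hat X$ whose eigenvalues exceed $2\epsilon$ in absolute value, and let $\mathcal L=\{j:\Pi_{jj}\ge1/2\}$.*

1. ***Every covariance:*** *$\mathcal L$ contains $k$ or $\ell$, and*
$$|\mathcal L|\le4\left\lceil\pi^{-2}\log(4\kappa\omega)\log(48\kappa\omega^3)\right\rceil.$$
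2. ***Random eigenvectors:*** *Suppose $\Gamma=I$, $n\ge C\log^2\kappa$, and $\Sigma$ has fixed eigenvalues and Haar-distributed eigenvectors. Then $\mathcal L\subseteq\{k,\ell\}$ with probability at least $1-2ne^{-cn}$.*
3. ***Lower bound:*** *Let $\Gamma=I$, and let $p$ be a power of two with $p\le\min\{n/2,\ \log^2(\kappa/2)/(4\pi^2)\}$. There are $p$ single-entry shocks on disjoint pairs of firms that all produce the same response, each under a covariance with condition number at most $\kappa$.*

By part 3, any list that always contains a party to the change needs $p$ firms. So for large $\kappa$ and bounded $\omega$, the optimal length is $\Theta(\min\{n,\log^2\kappa\})$. Part 2 shows that random eigenvectors, which hurt the most-changed-contract rule, remove all false suspects from this list.

**Remark 1 (Measurement error).** For $\Gamma=I$, the tolerance $1/(12\kappa)$ is optimal up to a factor $O(\log^2\kappa)$ when $n$ is large. Take $\Sigma=\kappa I-(\kappa-1)aa^T$ with $a=m^{-1/2}(e_1+\dots+e_m)$. For each $k\le m$, the response to $e_ke_k^T$ is within $1/\kappa$ of $aa^T/(2m)$ in Frobenius norm. So $aa^T$ is a $(4m/\kappa)$-observation for $m$ different sources.

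### 4.2. Firm-Specific Covariances

The general model of Jalan et al. (2024) lets firm $i$ use its own covariance $\Sigma_i$. Without some restriction on these matrices, their negative conclusion holds for every method.

**Proposition 3.** *Let $n\geq2$ and $\Gamma=I$, and let $X$ be symmetric with no zero entry. For every $(k,\ell)$, there are covariances $\Sigma_1,\dots,\Sigma_n\succ0$ under which $X$ is the response to a change in $M_{\ell k}$ alone.*

## 5. Conclusions

When firms share a covariance and may all trade, a change in the network reveals its source. Firms that only react to a shock adjust their portfolios in nearly linearly dependent ways. Under slight estimation noise, the sources are exactly the firms outside these dependencies. We found the number of sources that can be detected up to a constant factor. We did the same for the worst-case length of a shortlist that contains a party to a single changed belief.

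Several limits remain. Theorems 1 and 3 need inverse-polynomial precision with a large exponent, which we have not optimized or tested numerically. Theorem 2 concerns the class of smooth covariances, so sample covariances in particular might allow more sources. We do not treat prohibited edges. We also do not treat shocks that depend on the realized covariance, such as those caused by a change in risk aversion.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

If $Ee_j=0$, then $e_j$ is orthogonal to $\operatorname{col}E$, so $j$ is not a source.

For almost all values of the changes, $E$ has the largest rank that the given set of entries allows. Take such an $E$, a changed entry $(i,j)$, and a unit vector $w\in\ker E$. The compression of $E+t(e_ie_j^T+e_je_i^T)$ to $\operatorname{col}E\oplus\operatorname{span}(w)$ has determinant
$$2t\,w_iw_j\det(E|_{\operatorname{col}E})+O(t^2).$$
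This vanishes for all $t$, because the rank cannot increase. So $w_iw_j=0$ on $\ker E$. A vector space is not a union of two proper subspaces. Hence $e_i$ or $e_j$ is orthogonal to $\ker E$, and so lies in $\operatorname{col}E$. $\square$

### A.2. Proof of Proposition 2

Let $t=\beta^2/(4n^3)$. We have $\mathcal W\succeq GG^T$ for an $n\times n$ standard Gaussian matrix $G$. Let $d_i$ be the distance from row $i$ of $G$ to the span of the other rows. Each $d_i$ is the absolute value of a standard normal variable, and $\|G^{-1}\|_F^2=\sum_id_i^{-2}$. So
$$\mathbb P(\lambda_{\min}(\mathcal W)<t)\le n\sqrt{nt}=\beta/2.$$
Markov's inequality gives $\mathbb P(\operatorname{tr}\mathcal W>2n\nu/\beta)\le\beta/2$. Hence $I\preceq\Sigma/t\preceq\kappa I$ with probability at least $1-\beta$.

Shifting $\Sigma/t$ by $\Delta$, where $\|\Delta\|_F\le1/\kappa$, shifts $\mathcal W$ by a matrix $\Delta'$ with $\|\Delta'\|\le t/\kappa$. The Wishart density is $f(Z)\propto(\det Z)^{(\nu-n-1)/2}e^{-\operatorname{tr}Z/2}$. If $Z\succeq tI$, then
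$$|\log f(Z-\Delta')-\log f(Z)|\le\frac\nu2\cdot\frac{2n}\kappa+\frac{n}{2\kappa}\le\frac\beta2.$$
So the total variation distance is $\int(f(Z)-f(Z-\Delta'))_+\,dZ\le\beta/2+\beta/2$. $\square$

### A.3. Proof of Theorem 1

Here and in Appendix A.5, $a\lesssim b$ means $a\le K^Cb$ for an absolute constant $C$. This absorbs constants and powers of $n$ and $\kappa$.

**Removing $\Gamma$.** Scale $\Sigma$ as in Definition 3, and scale $\Gamma$ so that $\kappa^{-1}I\preceq\Gamma\preceq I$. Define
$$A=\Gamma^{-1/2}\Sigma\Gamma^{-1/2},\qquad Y=\Gamma^{1/2}X\Gamma^{1/2},\qquad F=\Gamma^{-1/2}E\Gamma^{-1/2}.\tag{5}$$
Then Eq. (1) becomes $AY+YA=F$. Scale $E$ so that $\|F\|_F=1$.

Since $\Gamma$ is diagonal, $S(F)=S(E)$. Also, $F$ is $K^2$-regular. For a source, $Ey=e_j$ gives $F(\sqrt{\gamma_j}\,\Gamma^{1/2}y)=e_j$, and $\|F\|_F\le\kappa\|E\|_F$. For a non-source, there is $z\in\ker E$ with $z_j=1$ and $\|z\|\le K$. Then $\Gamma^{1/2}z/\sqrt{\gamma_j}$ lies in $\ker F$, has $j$th entry $1$, and has norm at most $\sqrt\kappa K$.

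**Reduction to a ball.** Symmetric matrices form a Euclidean space of dimension $N=n(n+1)/2$ under the Frobenius norm. Let $\Delta$ be uniform in its ball of radius $1/K$ around zero, independently of $A$. Since $\|\Gamma^{1/2}\Delta\Gamma^{1/2}\|_F\le1/K$, smoothness gives $d_{TV}(A,A+\Delta)\le\beta$. Also, $I\preceq A\preceq\kappa^2I$ with probability at least $1-\beta$. So, at a cost of $2\beta$ in probability, we may assume that $A$ is uniform on
$$\mathcal B=\{A:\|A-A_0\|_F\le1/K\},\qquad\text{for a fixed } A_0 \text{ with } I\preceq A_0\preceq\kappa^2I.$$
We regard $Y=L_A^{-1}(F)$ as a function of $A$. On $\mathcal B$,
$$\tfrac12I\preceq A\preceq2\kappa^2I,\qquad\|L_A^{-1}\|\le1,\qquad\frac1{4\kappa^2}\le\|Y\|_F\le1.$$

**Comparing scores.** Changing $H$ by at most $\epsilon$ in operator norm changes the denominator in Eq. (2) by a factor of at most $3$. The substitution $w\mapsto\Gamma^{-1/2}w$ and the normalization by $\|X\|_F\in[1/(4\kappa^2),\kappa]$ change each term by at most a power of $\kappa$. So every $\epsilon$-observation satisfies
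$$q_j(Y)\lesssim q_j(\hat X)\lesssim q_j(Y).\tag{6}$$

The next two lemmas control the scores of the sources.

**Lemma 1.** *Let $A\succ0$ and $T=\operatorname{tr}A$. Let $Y$ be symmetric and $F=AY+YA$. Then $F^2\preceq12T^3L_A^{-1}(Y^2)$.*

*Proof.* For $\eta>0$, let $B=Y^2+\eta I$, $G=L_A^{-1}(B)\succ0$, and $H=G^{-1/2}AG^{1/2}$. Then $H+H^T=G^{-1/2}BG^{-1/2}$ is positive definite with trace $2T$. Hence $B\preceq2TG$.

Since $\operatorname{tr}H^2=\operatorname{tr}A^2\ge0$, we also have
$$2\|H\|_F^2\le\|H+H^T\|_F^2\le4T^2.$$
So $HH^T\preceq2T^2I$, which means $AGA\preceq2T^2G$. For every $w$,
$$\|Fw\|^2\le2\|AYw\|^2+2\|YAw\|^2\le2T^2\,w^TBw+2\,w^TABAw\le(4T^3+8T^3)\,w^TGw.$$
Now let $\eta\to0$. $\square$

**Lemma 2.** *Let $A$ be uniform on $\mathcal B$. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\lesssim\epsilon$ such that, for all $Z\in\mathbb R^{n\times n}$,*
$$\|FZ\|_F^2\le\Xi\cdot\big(\|Z\|_F^2+\epsilon^{-2}\|YZ+ZY\|_F^2\big).\tag{7}$$

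*Proof.* Let $\mathcal Y=Y\otimes I+I\otimes Y$, which maps $\operatorname{vec}Z$ to $\operatorname{vec}(YZ+ZY)$. Define
$$\mathcal Q=(I+\epsilon^{-2}\mathcal Y^2)^{-1},\qquad\Xi=\operatorname{tr}\big(\mathcal Q\,(I\otimes F^2)\big).$$
For $z=\operatorname{vec}Z$, we have $\|(I\otimes F)z\|^2\le\|(I\otimes F)\mathcal Q^{1/2}\|_F^2\;z^T\mathcal Q^{-1}z$. This is Eq. (7).

To bound $\mathbb E\,\Xi$, let $h(x)=\epsilon\arctan(x/\epsilon)$ and $\varphi(A)=\operatorname{tr}h(\mathcal Y)$. Then $\varphi$ is smooth, $|\varphi|\le\pi n^2\epsilon/2$, and $h'(\mathcal Y)=\mathcal Q$. Differentiating $AY+YA=F$ in a symmetric direction $\Delta$ gives
$$\partial_\Delta Y=-L_A^{-1}(\Delta Y+Y\Delta).\tag{8}$$
Choose the direction $\Delta=Y$. The derivative is then $-2G$, where $G=L_A^{-1}(Y^2)\succeq0$. By Lemma 1,
$$-\langle\nabla\varphi,Y\rangle=2\operatorname{tr}\big(\mathcal Q\,(G\otimes I+I\otimes G)\big)\ge\frac{\Xi}{6(\operatorname{tr}A)^3}.$$

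Now view $A\mapsto Y(A)$ as a vector field on $\mathcal B$. It has norm at most $1$. By Eq. (8), its derivative has operator norm at most $2$, so $|\operatorname{div}Y|\le2N$. The ratio of surface area to volume for $\mathcal B$ is $NK$. The divergence theorem, applied to $\varphi Y$, gives
$$\big|\mathbb E\langle\nabla\varphi,Y\rangle\big|\le\frac{\pi n^2\epsilon}2\,(NK+2N).$$
Since $\operatorname{tr}A\le2n\kappa^2$, we obtain $\mathbb E\,\Xi\lesssim\epsilon$. $\square$

For the other firms, we use the following consequence of Theorem 2.1 and Corollary 3.2 of Beckermann and Townsend (2017).

**Lemma 3 (Beckermann and Townsend).** *Let $A$ be symmetric with spectrum in $[a,b]$, where $0<a<b$. Suppose $AY+YA$ has rank at most $r$. Then for $0<\epsilon<1$, at most $r\lceil\pi^{-2}\log(4b/a)\log(4/\epsilon)\rceil$ singular values of $Y$ exceed $\epsilon\|Y\|$.*

**Lemma 4.** *Let $A$ be uniform on $\mathcal B$, and assume condition (3). For $j\notin S(F)$ and $t>0$, we have $\mathbb P(q_j(Y)\le t)\lesssim t^{1/4}$.*

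*Proof.* Let $Q=Q(A)=\epsilon^2(Y^2+\epsilon^2I)^{-1}$, so that $q_j(Y)=Q_{jj}$. Choose $c$ in condition (3) small enough. Then, by Lemma 3, the rank of $F$ plus the number of eigenvalues of $Y$ outside $[-\epsilon,\epsilon]$ is at most $n-2$. So $m=\dim\ker F\ge2$. Moreover, $\ker F$ contains a unit vector $w$ in the span of the eigenvectors with eigenvalues in $[-\epsilon,\epsilon]$. This vector satisfies $w^TQw\ge1/2$.

Write $e_j=a+\alpha b_1$, where $a\in\operatorname{col}F$, $b_1\in\ker F$ is a unit vector, and $\alpha\ge K^{-2}$. Extend $b_1$ to a fixed orthonormal basis $b_1,\dots,b_m$ of $\ker F$. Then $\sum_ib_i^TQb_i\ge1/2$. So the event $\{Q_{jj}\le t\}$ is the union of
$$\mathcal E_i=\Big\{A\in\mathcal B:\ Q_{jj}\le t,\ \ b_1^TQb_1+b_i^TQb_i\ge\tfrac1{2n}\Big\},\qquad i=2,\dots,m.$$

Fix $i$. Let $O_\theta$ be the rotation of the plane $\operatorname{span}(b_1,b_i)$ with $O_\theta^Tb_1=b_1\cos\theta+b_i\sin\theta$. Since $O_\theta FO_\theta^T=F$, we have $Q(O_\theta AO_\theta^T)=O_\theta Q(A)O_\theta^T$. Along the orbit $\theta\mapsto O_\theta AO_\theta^T$, the sum $b_1^TQb_1+b_i^TQb_i$ is constant, and $Q_{jj}$ equals
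$$f(\theta)=\big\|Q(A)^{1/2}(a+\alpha b_1\cos\theta+\alpha b_i\sin\theta)\big\|^2.$$
If the orbit meets $\mathcal E_i$, averaging over $\theta$ gives $\max f\ge\alpha^2/(4n)$.

The function $f$ is a nonnegative trigonometric polynomial of degree at most two. So it is a constant times a product of at most four factors $|e^{\mathrm i\theta}-\zeta|$. Each factor satisfies
$$(1+|\zeta|)\,\big|\sin\tfrac{\theta-\arg\zeta}2\big|\le|e^{\mathrm i\theta}-\zeta|\le1+|\zeta|.$$
Hence $\{\theta:f(\theta)\le\eta\max f\}$ has measure at most $C\eta^{1/4}$ for every $\eta>0$. It follows that, on every orbit, the angles that land in $\mathcal E_i$ have measure $\lesssim t^{1/4}$.

Let $\theta_0=(4\sqrt n\,\kappa^2KN)^{-1}$. For $A\in\mathcal B$ and $0\le\theta\le\theta_0$,
$$\|O_\theta^TAO_\theta-A\|_F\le2\theta\|A\|_F\le1/(KN).$$
So $O_\theta^T\mathcal BO_\theta$ lies in the concentric ball $\mathcal B'$ of radius $(1+1/N)/K$, and $\operatorname{vol}\mathcal B'\le e\operatorname{vol}\mathcal B$. Conjugation preserves volume. By Fubini's theorem,
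$$\theta_0\operatorname{vol}\mathcal E_i=\int_{\mathcal B'}\big|\{\theta\in[0,\theta_0]:O_\theta AO_\theta^T\in\mathcal E_i\}\big|\,dA\lesssim t^{1/4}\operatorname{vol}\mathcal B.$$
Summing over $i$ proves the lemma. $\square$

*Proof of Theorem 1.* Take $Z=ww^T$ in Eq. (7). This gives
$$\|Fw\|^2\le4\,\Xi\,\epsilon^{-2}\big(\|Yw\|^2+\epsilon^2\|w\|^2\big)\qquad\text{for all }w.$$
For a source $j$, regularity gives $|w_j|=|(F^\dagger e_j)^TFw|\le K^2\|Fw\|$. By Eqs. (2) and (6), $q_j(\hat X)\lesssim\Xi$. So, by Markov's inequality, the probability that some observation leads to a missed source is $\lesssim\sqrt\epsilon$.

If a non-source $j$ is returned, Eq. (6) gives $q_j(Y)\lesssim\sqrt\epsilon$. By Lemma 4 and a union bound, this has probability $\lesssim\epsilon^{1/8}$. Adding the cost $2\beta$ of the reduction completes the proof. $\square$

### A.4. Proof of Theorem 2

When $\Gamma=I$, Eq. (1) is symmetric in $\Sigma$ and $X$. So we can choose the response first and solve for the covariance.

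**Lemma 5.** *Let $d\ge1/\pi$, $x_s=e^{-s/d}$, and $D=\operatorname{diag}(x_1,\dots,x_p)$. If $u_s=a_s\sqrt{x_s}$, then*
$$L_D^{-1}(uu^T)=\operatorname{diag}(a)\,J\operatorname{diag}(a),\qquad\text{where}\quad\pi d\,e^{-\pi^2d}I\preceq J\preceq2\pi d\,I.$$

*Proof.* The identity holds with $J_{st}=\sqrt{x_sx_t}/(x_s+x_t)=f(s-t)$, where $f(x)=1/(2\cosh(x/2d))$. The eigenvalues of this Toeplitz matrix lie between the extremes of its symbol $\sum_{m\in\mathbb Z}f(m)e^{\mathrm im\theta}$. The symbol is at most $f(0)+\int f=1/2+\pi d\le2\pi d$.

The Fourier transform of $f$ is $\hat f(\xi)=\pi d/\cosh(\pi d\xi)>0$. By Poisson summation, the symbol equals $\sum_m\hat f(\theta+2\pi m)$. This is at least $\hat f(\pi)\ge\pi d\,e^{-\pi^2d}$. $\square$

**One block.** Let $d=(\log\kappa)/20\ge1$, and take a block of even size. Apply Lemma 5 to two vectors. The first, $u$, has $a_s=1$ for all $s$. The second, $u'$, has $a_s=1$ for odd $s$ and $a_s=-e^{1/d}$ for even $s$. Then
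$$u^Tu'=\sum_{s\text{ odd}}(x_s-e^{1/d}x_{s+1})=0.$$
Multiply both vectors by $(2e^{\pi^2d}/(\pi d))^{1/2}$. Since $e^{\pi^2d}\le\sqrt\kappa$, both solutions now have spectrum in $[2,30\sqrt\kappa]\subseteq[2,\kappa-1]$. Rotate the block so that $u$ and $u'$ lie along its first two coordinate axes.

**Many blocks.** Let $p=2\lceil c_1d\log K\rceil$, with $c_1$ chosen below. Take the direct sum of $\lceil n/p\rceil$ blocks with even sizes at most $p$ and total size $n$. This gives a matrix $X_0$ with spectrum in $[e^{-p/d},1]$, and two diagonal shocks $E_1,E_2$ with disjoint supports. Both matrices $L_{X_0}^{-1}(E_i)$ have spectrum in $[2,\kappa-1]$.

Each shock has rank $\lceil n/p\rceil$, as required. Its nonzero entries are within a factor $e^2n$ of each other, so it is $K$-regular.

**Smoothing.** Fix $i\in\{1,2\}$. Let $\Phi(X)=L_X^{-1}(E_i)$ and $\Lambda=n\kappa e^{p/d}$. We have $\|E_i\|_F\le2\Lambda$, and $\|L_X^{-1}\|\le\Lambda$ whenever $\|X-X_0\|_F\le1/\Lambda$. Since $L_X$ is linear in $X$, the first two derivatives of $\Phi$ on this ball are at most $\Lambda^{C_1}$, for an absolute constant $C_1\ge1$. Also, $\Phi'(X_0)^{-1}=-L_{\Phi(X_0)}^{-1}L_{X_0}$ has norm at most $1$.

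Let $N=n(n+1)/2$, $\eta=1/(3nN)$, and $\rho=\eta\Lambda^{-C_1}$. Draw $Z$ uniformly from the ball $B_\rho$ of radius $\rho$ around zero in the symmetric matrices. Set $\Sigma=\Phi(X_0+Z)$. Then $I\preceq\Sigma\preceq\kappa I$, and the response to $E_i$ is $X_0+Z$. Its distribution does not depend on $i$.

It remains to check the second condition of Definition 3. Write
$$\Sigma=\Phi(X_0)+\Phi'(X_0)[V],\qquad V=Z+\psi(Z),$$
where $\psi(0)=0$ and $\|\psi'\|\le\eta$ on $B_\rho$. The map $Z\mapsto V$ is injective, and its Jacobian is at most $(1+\eta)^N$. By the contraction principle, its image contains $B_{(1-\eta)\rho}$.

A shift of $\Sigma$ by at most $\eta\rho$ is a shift of $V$ by at most $\eta\rho$. Both $V$ and its shift have density at least $(1+\eta)^{-N}/\operatorname{vol}B_\rho$ on $B_{(1-2\eta)\rho}$. So their total variation distance is at most
$$1-\Big(\frac{1-2\eta}{1+\eta}\Big)^N\le3N\eta=\frac1n.$$
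Finally,
$$\frac1{\eta\rho}\le9n^6(e^2n\kappa)^{C_1}K^{2c_1C_1}.$$
Choose $c_1=1/(4C_1)$. Then the right side is at most $K$, because $K\ge(n\kappa)^C$ with $C$ large. Hence $\Sigma$ is $(\kappa,K,1/n)$-smooth. $\square$

### A.5. Proof of Theorem 3

The claim is unchanged if we rescale $\Sigma$ or $E$. So we use the reduction of Appendix A.3, at a cost of $2\beta$, with $A=\Sigma$, $Y=X$, and $F=E=\pm U/\sqrt2$. Neither that reduction nor Lemma 2 uses condition (3).

At $Z=\Sigma$, the objective in Eq. (4) is $\lesssim\epsilon^2$. Since $\|\tilde X\|_F\ge1/(8\kappa^2)$, the minimizer satisfies
$$\|\hat\Sigma\|_F\lesssim1,\qquad\|\tilde X\hat\Sigma+\hat\Sigma\tilde X-E\|_F\lesssim\epsilon.$$
So $Z=\hat\Sigma-\Sigma$ has $\|Z\|_F\lesssim1$ and $\|XZ+ZX\|_F\lesssim\epsilon$. Lemma 2 gives $\|UZ\|_F^2\lesssim\Xi$.

The matrix $2\tau\hat\Sigma U$ vanishes outside columns $k$ and $\ell$. Its shock is $\tau(\hat\Sigma U+U\hat\Sigma)$. Therefore
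$$X'=\tau U+\tau L_\Sigma^{-1}(ZU+UZ),$$
and $\|X'-\tau U\|_F^2\lesssim\tau^2\,\Xi$. Since $\mathbb E\,\Xi\lesssim\epsilon$, Markov's inequality completes the proof. $\square$

### A.6. Proof of Theorem 4

**Part 1.** Scale so that $I\preceq\Sigma\preceq\kappa I$, $I\preceq\Gamma\preceq\omega I$, and $\|X\|_F=1$. Write $E=\frac\delta2(e_ke_\ell^T+e_\ell e_k^T)$, where $k=\ell$ is allowed. Then
$$|\delta|\ge\|E\|_F\ge\operatorname{tr}(EX)=2\operatorname{tr}(X\Sigma X\Gamma)\ge2.$$

Let $\Pi^\perp=I-\Pi$, so that $\|X\Pi^\perp\|\le3\epsilon$. Multiplying Eq. (1) by $\Gamma^{-1}$ on both sides gives
$$\Gamma^{-1}\Sigma X+X\Sigma\Gamma^{-1}=E/(\gamma_k\gamma_\ell).$$
Hence $\|\Pi^\perp E\Pi^\perp\|\le6\kappa\omega^2\epsilon=1/2$. For any vectors $a,b$ we have $\|ab^T+ba^T\|\ge\|a\|\|b\|$. Therefore $\|\Pi^\perp e_k\|\,\|\Pi^\perp e_\ell\|\le1/2$. So $\Pi_{kk}\ge1/2$ or $\Pi_{\ell\ell}\ge1/2$.

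Next, $|\mathcal L|\le2\operatorname{rank}\Pi$. By Weyl's inequality, $\operatorname{rank}\Pi$ is at most the number of singular values of $X$ above $\epsilon$. Define $A$, $Y$, and $F$ by Eq. (5). Each singular value of $X$ is at most the corresponding one of $Y$, and $\|Y\|\le\omega$. The matrix $A$ has condition number at most $\kappa\omega$, and $F$ has rank at most two. Lemma 3, with tolerance $\epsilon/\omega$, gives the stated bound.

**Part 2.** Let $\Pi_0$ project onto the eigenvectors of $X/\|X\|_F$ whose eigenvalues exceed $\epsilon/5$ in absolute value. By Lemma 3, its rank is at most some $r_0=O(\log^2\kappa)$. We have
$$\|\Pi(I-\Pi_0)\|\le\frac{\|\hat X(I-\Pi_0)\|}{2\epsilon}\le\frac35.$$
So $j\in\mathcal L$ implies $\|\Pi_0e_j\|\ge1/\sqrt2-3/5>1/10$.

The distribution of $\Pi_0$ is invariant under conjugation by orthogonal matrices that fix $e_k$ and $e_\ell$. So for $j\notin\{k,\ell\}$, $\|\Pi_0e_j\|$ has the distribution of $\|\Pi_0z\|$, where $z$ is an independent uniform unit vector orthogonal to $e_k$ and $e_\ell$. Given $\Pi_0$, this is a $1$-Lipschitz function of $z$ with mean at most $\sqrt{r_0/(n-2)}\le1/20$. By Lévy's concentration inequality on the sphere, it exceeds $1/10$ with probability at most $2e^{-cn}$. A union bound over $j$ proves the claim.

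**Part 3.** Use Lemma 5 with $d=\sqrt p/\pi$. Let $H$ be a $p\times p$ orthogonal Hadamard matrix, with entries $\pm p^{-1/2}$. For $u=He_j$, the numbers $a_s^2=e^{s/d}/p$ vary by a factor of at most $e^{p/d}$. So
$$S_j=H^TL_D^{-1}(uu^T)H$$
is positive definite, with condition number at most $2e^{\pi^2d+p/d}=2e^{2\pi\sqrt p}\le\kappa$. With $Y=H^TDH$, we have $S_jY+YS_j=e_je_j^T$. Now set
$$X=\begin{bmatrix}0&Y&0\\Y&0&0\\0&0&0\end{bmatrix},\qquad\Sigma^{(j)}=\begin{bmatrix}S_j&0&0\\0&S_j&0\\0&0&\lambda_{\min}(S_j)I_{n-2p}\end{bmatrix}.$$
Then $\Sigma^{(j)}X+X\Sigma^{(j)}=e_je_{p+j}^T+e_{p+j}e_j^T$ for $j=1,\dots,p$. The response $X$ does not depend on $j$. $\square$

### A.7. Proof of Proposition 3

Let $x_i=Xe_i$. Set $\Delta M=(n/X_{\ell k})\,e_\ell e_k^T$. Define a skew-symmetric price change by $\Delta P_{ik}=-\Delta P_{ki}=1/X_{ik}$ for $i\ne k$, with all other entries zero.

Let $y_i=(\Delta M-\Delta P)e_i$. Then $x_i^Ty_i=1$ for $i\ne k$, and $x_k^Ty_k=n-(n-1)=1$. Hence
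$$2\Sigma_i=y_iy_i^T+I-\frac{x_ix_i^T}{\|x_i\|^2}$$
is positive definite and satisfies $2\Sigma_ix_i=y_i$. Firm $i$ is at its optimum exactly when $(M-P)e_i=2\Sigma_iw_i$. So if $(W,P)$ is stable under $M$, then $(W+X,P+\Delta P)$ is stable under $M+\Delta M$. $\square$
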